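\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
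\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Soft Equivariance of Linear Autoencoders:\\Uncomputability and the Limits of Eckart--Young}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kohn, Sattelberger, and Shahverdi showed that training a linear network which is exactly equivariant under a permutation reduces to the Eckart--Young theorem. We determine how far this extends when equivariance is only encouraged, by a quadratic penalty of weight~$\lambda$. Fix any nontrivial permutation group, and train a linear autoencoder on many independent copies of well-conditioned data. The Eckart--Young solutions for $\lambda=0$ and $\lambda=\infty$ give the optimal loss per copy up to a factor $1+O(\min(\lambda,1/\lambda))$. We prove that this order is best possible: no algorithm, whatever its running time, achieves the factor $1+c\min(\lambda,1/\lambda)$, where $c>0$ does not depend on~$\lambda$. For a single copy, achieving this factor is NP-hard. We also construct data on which hard-wiring an exact symmetry of the regularized loss raises its minimum by a factor of the same form, whichever irreducible component of the equivariant variety is chosen. The proofs show that the optimal loss on $k$ copies measures how well a Boolean formula can be satisfied by $k\times k$ projection matrices.
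\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
A symmetry can be built into a neural network by weight sharing, or it can be encouraged by a penalty in the loss. The second option, known as \emph{soft equivariance}, is attractive when the data are only approximately symmetric. It interpolates between a dense network and an equivariant one, so one may hope that it is no harder to analyze than these two extremes.

We test this hope on linear autoencoders $\RR^n\to\RR^r\to\RR^n$. Their function space is the variety $\cM_{r,n\times n}$ of real matrices of rank at most~$r$. Fix a nontrivial permutation group $G=\langle\sigma_1,\ldots,\sigma_g\rangle\le\cS_p$ together with its generators. For $n$ divisible by $p$, it acts on $\RR^n=\RR^p\otimes\RR^{n/p}$ through the matrices $P_j=P_{\sigma_j}\otimes I$. One can think of images of width $p$ that are shifted or flipped horizontally. For a data matrix $X$ with $\Sigma=XX^\top$, the regularized loss is
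\begin{equation}\label{eq:loss}
\cL_{\lambda,\Sigma}(M)\,=\,\|MX-X\|_F^2+\lambda R(M),\qquad R(M)=\sum_{j=1}^g\|P_jM-MP_j\|_F^2 .
\end{equation}
For $\lambda=0$, minimizing it on $\cM_{r,n\times n}$ is principal component analysis. The case $\lambda=\infty$ means minimizing the squared error on the subvariety $\cE^G_{r,n\times n}$ of equivariant matrices. For cyclic groups, Kohn, Sattelberger, and Shahverdi~\cite{KSS} described the irreducible components of this subvariety and reduced the minimization on each of them to the Eckart--Young theorem. They also suggested training with a regularized loss and then projecting onto the equivariant variety \cite[Section~2.2]{KSS}.

We study the range $0<\lambda<\infty$. Along with a single task, we consider $k$ independent copies of it, such as an image made of $k$ independent strips with the same statistics. The covariance is then $\Sigma\otimes I_k$ and the bottleneck has width $kr$. We write $\ell^{(k)}_\lambda$ for the optimal loss per copy and $\ell_\lambda$ for its limit as $k\to\infty$. To fix the scale of $\lambda$, we assume that the eigenvalues of $\Sigma$ lie in $[\frac12,2]$.

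\bigskip

{\bf Main results.} Put $\nu(\lambda)=\min(\lambda,1/\lambda)$. At both endpoints $\lambda=0$ and $\lambda=\infty$, the number $\ell_\lambda$ is a sum of eigenvalues of an explicit matrix. For every other $\lambda$, one of these two sums approximates $\ell_\lambda$ within a factor $1+O(\nu(\lambda))$, see Proposition~\ref{prop:upper}.

Our main result, Theorem~\ref{thm:main}, is a matching lower bound. There is a constant $c>0$, depending only on the generators of $G$, such that for every rational $\lambda>0$,
\begin{center}
\emph{no algorithm approximates $\ell_\lambda$ within the factor $1+c\,\nu(\lambda)$.}
\end{center}
This is unconditional, and it holds already for a single reflection. Unlimited computing time therefore improves the worst-case relative error of the Eckart--Young solutions by at most a constant factor, uniformly in~$\lambda$. Each individual $\ell_\lambda^{(k)}$ is computable, but there is no computable bound on the number of copies that a nearly optimal network has to mix. For a single copy, the threshold for polynomial time has the same order: the factor $1+O(\nu(\lambda))$ is achievable, and the factor $1+c\,\nu(\lambda)$ is NP-hard.

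The construction also has a consequence for network design. The loss on $k$ copies is exactly invariant under the cyclic shift of the copies, so it is natural to hard-wire this shift as in~\cite{KSS}. For $\lambda=0$, nothing is lost by doing so. For $0<\lambda<\infty$, Theorem~\ref{thm:design} gives data on which \emph{every} irreducible component of the shift-equivariant variety misses the optimum by a factor $1+\Omega(\nu(\lambda))$. Three copies suffice, and the gap persists as $k$ grows.

\bigskip

{\bf Related work.} Penalties that promote equivariance are used, for instance, in \cite{FBW,BS}. The work closest to ours, besides~\cite{KSS}, is that of Duan and Mont\'ufar~\cite{DM}. They solve rank-constrained regression with an \emph{invariance} penalty in closed form for every $\lambda$, and they note that equivariance is invariance for a tensor product representation. Our theorem shows that their closed form has no analogue for~\eqref{eq:loss}. Xie and Smidt~\cite{XS} show that equivariance constraints can create spurious local minima. Symmetry breaking caused by a rank bound that cuts through an irreducible representation appears in~\cite{CC}. In our example, the rank bound is compatible with the symmetry.

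NP-hardness is known for weighted low-rank approximation~\cite{GG} and for quadratic optimization on Grassmannians~\cite{LLY}; see also~\cite{RSW}. In those problems, the weights or the quadratic form are arbitrary parts of the input. Here the penalty is fixed, and the input is a covariance matrix.

Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} with answers of constant length~\cite{DFN}. Operator-valued solutions of Boolean formulas are studied in \cite{Ji,CM}, and nonlocal games have recently been used to prove uncomputability of network capacities~\cite{Gauss}. We also borrow two standard devices: expanders enforce consistency between the occurrences of a variable~\cite{PY}, and property~(T) keeps inequivalent representations uniformly apart~\cite{Voi}. Our contribution is to realize such constraint systems inside the loss~\eqref{eq:loss}, with a gap of the optimal order in~$\lambda$.

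\bigskip

{\bf Notation.} For $s\times s$ matrices, we use the normalized trace $\tau(A)=\tr(A)/s$, the inner product $\ip AB=\tau(A^\top B)$, and the norm $|A|=\ip AA^{1/2}$. The operator norm is $\|A\|$. None of these changes when $A$ is replaced by $A\otimes I_k$, and we identify the two matrices in formulas. We often use $|AB|\le\|A\|\,|B|$ and $|\tau(ABC)|\le\|A\|\,|B|\,|C|$. We write $[A,B]=AB-BA$ and $[h]=\{1,\ldots,h\}$. A \emph{projection} is always orthogonal, and $\Pi^\perp=I-\Pi$. An \emph{involution} is a symmetric matrix $J$ with $J^2=I$.

\bigskip

{\bf Outline.} Section~\ref{sec:prelim} contains an example, the Eckart--Young bounds, and the facts on formulas that we need. Section~\ref{sec:encode} encodes a formula in a bilinear problem for two involutions. Section~\ref{sec:soft} realizes that problem by an autoencoder and proves the main theorems. Section~\ref{sec:outlook} lists open questions.

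\section{Warm-up and preliminaries}\label{sec:prelim}

\subsection{Warm-up example: flipping two pixels}
Let $n=p=2$, $r=1$, and $G=\langle(1\,2)\rangle$. Take $\Sigma=\diag(1+\varepsilon,1-\varepsilon)$ with $0<\varepsilon<\min(\frac12,4\lambda)$. The projections of rank one are
\[
M=\frac12\begin{pmatrix}1+x&y\\y&1-x\end{pmatrix},\qquad x^2+y^2=1,
\]
and their loss is $1-\varepsilon x+2\lambda x^2$. The two projections with $x=0$ span the two irreducible components of $\cE^G_{1,2\times2}$. Among projections, the loss has two minimizers $M_+$ and $M_-$. They have $x=\varepsilon/(4\lambda)$ and differ in the sign of~$y$. We may regard this sign as a Boolean variable.

On $k$ copies, the matrix $M_+\otimes E+M_-\otimes E^\perp$ has rank $k$ and the same loss per copy, for \emph{every} projection $E\in\RR^{k\times k}$. The Boolean variable has become a projection. We will couple many such variables through the data. Their values then need not commute, and this can lower the loss.

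\subsection{Regularized loss \& Eckart--Young bounds}
An instance $(\Sigma,r)$ is \emph{admissible} if $\Sigma$ is a rational symmetric $n\times n$ matrix with eigenvalues in $[\frac12,2]$, where $p\mid n$ and $0<r<n$. Finite weights $\lambda$ are assumed rational. We set
\[
\ell^{(k)}_\lambda=\frac1k\min_{M\in\cM_{kr,kn\times kn}}\cL_{\lambda,\Sigma\otimes I_k}(M),
\qquad \ell_\lambda=\inf_k\ell_\lambda^{(k)}=\lim_{k\to\infty}\ell_\lambda^{(k)} .
\]
The limit exists because direct sums of networks show that $k\ell^{(k)}_\lambda$ is subadditive. For $\lambda=\infty$, the minimum is taken over equivariant matrices.

The penalty is $R(M)=\tr(M^\top\sR M)$ for the positive semidefinite operator
\[
\sR M=\sum_{j}\bigl(2M-P_jMP_j^\top-P_j^\top MP_j\bigr).
\]
Its kernel is the algebra of equivariant matrices, and $\overline M$ denotes the orthogonal projection of $M$ onto this kernel. Since $\sR$ acts only on the tensor factor $\RR^{p\times p}$, its nonzero eigenvalues lie in an interval $[\gamma,4g]$, where $\gamma>0$ is independent of $n$ and~$k$. For symmetric $A$, let $\tail_r(A)$ be the sum of all but the $r$ largest eigenvalues.

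\begin{proposition}\label{prop:upper}
For admissible instances, $\ell_0^{(k)}=\tail_r(\Sigma)$ for all $k$, and $\ell_\infty=\tail_r(\overline\Sigma)$. For $0<\lambda<\infty$ and all $k$, and hence also in the limit,
\[
\ell_0^{(k)}\le\ell_\lambda^{(k)}\le(1+8g\lambda)\,\ell_0^{(k)}
\qquad\text{and}\qquad
\ell_\lambda^{(k)}\le\ell_\infty^{(k)}\le\Bigl(1+\frac{2(p+1)}{\gamma\lambda}\Bigr)\ell_\lambda^{(k)} .
\]
\end{proposition}
\begin{proof}
The formula for $\ell_0^{(k)}$ is the Eckart--Young theorem.

Let $A$ be equivariant and positive semidefinite. Its eigenspaces split into irreducible $G$-invariant subspaces, each of dimension at most $p$. Order these by decreasing eigenvalue, and let $\Pi_A$ project onto the longest initial segment of total dimension at most~$r$. This equivariant projection discards the eigenvalues in $\tail_r(A)$ and at most $p-1$ further copies of the $(r+1)$-st eigenvalue.

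Replacing an equivariant $M$ by the projection $\Pi$ onto its image preserves equivariance and does not increase the squared error. That error is then $\tr(\Pi^\perp\Sigma)=\tr(\Pi^\perp\overline\Sigma)$. Applying the previous paragraph to $\overline\Sigma\otimes I_k$ with rank bound $kr$ gives $0\le\ell^{(k)}_\infty-\tail_r(\overline\Sigma)\le2p/k$.

It suffices to prove the displayed inequalities for $k=1$, and the left one in each chain is clear. If $\Pi$ is an optimal projection for $\lambda=0$, then $R(\Pi)=R(\Pi^\perp)\le4g\tr\Pi^\perp\le8g\tr(\Pi^\perp\Sigma)$. This gives the first chain. Next let $\rank M\le r$, put $A=\overline M^\top\overline M$, and consider $M'=\overline M\,\Pi_A\in\cE^G_{r,n\times n}$. By Eckart--Young,
\[
\|\overline M-M'\|_F^2\le p\tail_r(A)\le p\,\|M-\overline M\|_F^2 .
\]
Hence $\|M-M'\|_F^2\le(p+1)R(M)/\gamma$, and
\[
\|M'X-X\|_F\le\|MX-X\|_F+\sqrt{\tfrac{2(p+1)}{\gamma\lambda}}\,\sqrt{\lambda R(M)} .
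\]
The Cauchy--Schwarz inequality gives the second chain.
\end{proof}

The number $\ell_\infty^{(1)}$ can also be approximated in polynomial time. An invariant subspace splits along the at most $p$ isotypic components, which $\overline\Sigma$ preserves. For each of the at most $(n+1)^p$ possible dimension vectors, one takes leading eigenvectors in every component. For cyclic groups, this amounts to the procedure of \cite[Section~4.2]{KSS}. Thus both $\ell^{(1)}_\lambda$ and $\ell_\lambda$ can be approximated in polynomial time within a factor $1+O(\nu(\lambda))$.

\subsection{Formulas with values in projections}
A \emph{coefficient algebra} is a subalgebra $\cA\subset\RR^{k\times k}$ that contains $I_k$ and is closed under transposition. We write $\cA_s=\RR^{s\times s}\otimes\cA$. For symmetric $A\in\cA_s$, the involution $\sgn A$, with $\sgn0=1$, is a polynomial in~$A$. It maximizes $\ip AJ$ over all symmetric $J$ with $\|J\|\le1$. In particular, it is a closest involution to $A$, so
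\begin{equation}\label{eq:round}
|J-\sgn A|\le2\,|J-A|\qquad\text{for every involution }J .
\end{equation}

\begin{definition}
Fix $h\ge3$. A \emph{formula} $\varphi$ is a list of $m\geq 1$ clauses, each a nonempty tuple of at most $h$ variables. Let $N$ be the total number of occurrences of variables. The \emph{defect} of $\varphi$ over $\cA$ is
\[
\delta(\varphi,\cA)=\min\ \frac1N\sum_{(v_1,\ldots,v_j)\in\varphi}|E_{v_1}+\cdots+E_{v_j}-I|^2,
\]
where the minimum is over all assignments of projections $E_v\in\cA$ to the variables. We put $\delta_k(\varphi)=\delta(\varphi,\RR^{k\times k})$.
\end{definition}
For $k=1$, a clause asks that exactly one of its entries be true. If $\cA$ is commutative, then simultaneous diagonalization gives $\delta(\varphi,\cA)=\delta_1(\varphi)$.

A \emph{game} is a list of pairs $(x,y)$ of questions, with repetitions allowed, and for each entry a set of rejected answer pairs in $[h]^2$. A $k$-dimensional \emph{strategy} assigns to each question $x$ Hermitian projections $E_x^1,\ldots,E_x^h\in\mathbb{C}^{k\times k}$ with sum~$I$. Its \emph{rejection probability} is the average over the list of $\sum_{(i,j)\text{ rejected}}\tau(E_x^iE_y^j)$.

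\begin{theorem}[\cite{JNVWY,DFN,Din}]\label{thm:games}
There are constants $h\geq 3$ and $\eta_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] From a Turing machine one can compute a game for which the infimum of the rejection probability over all finite-dimensional strategies is $0$ if the machine halts, and at least $\eta_0$ otherwise.
\item[(b)] It is NP-hard to distinguish whether the least rejection probability of a one-dimensional strategy is $0$ or at least $\eta_0$.
\end{enumerate}
\end{theorem}
Part (a) is \cite[Theorem~6.10]{DFN}. The fact that completeness is achieved by strategies of this synchronous form is recorded in \cite[Section~1]{CM}; see also Theorem~2.2 there. Part (b) is the PCP theorem for constraint graphs. We fix this $h$ from now on. The translation to formulas is routine, and its rounding step is a variant of \cite[Lemma~3.5]{KPS}.

\begin{corollary}\label{cor:formulas}
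There is a constant $\delta_0>0$ such that it is undecidable to distinguish $\inf_k\delta_k(\varphi)=0$ from $\inf_k\delta_k(\varphi)\ge\delta_0$, and NP-hard to distinguish $\delta_1(\varphi)=0$ from $\delta_1(\varphi)\ge\delta_0$.
\end{corollary}
\begin{proof}
Given a game, introduce variables $v_x^i$. For each entry $(x,y)$, take the clauses $(v_x^1,\ldots,v_x^h)$ and $(v_y^1,\ldots,v_y^h)$. For each of its rejected pairs, also take a clause $(v_x^i,v_y^j,v')$ with a fresh variable~$v'$. Each entry contributes between $2h$ and $2h+3h^2$ occurrences.

Consider a strategy. Viewing $\mathbb C^k$ as $\RR^{2k}$ if $k>1$, we may assume that it is real. For a rejected pair with projections $E,E'$, put $A=E+E'$. Let $\hat A$ be the spectral projection of $A$ for $[\frac12,\infty)$, and assign $I-\hat A$ to~$v'$. Then
\[
|A-\hat A|^2\le4|A^2-A|^2=4|EE'+E'E|^2\le16\,\tau(EE').
\]
So the defect is at most a constant times the rejection probability.

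Conversely, let $E^1,E^2,\ldots$ be the projections assigned to a clause, let $A$ be their sum, and put $\xi=|A-I|\le h$. Then
\begin{equation}\label{eq:overlap}
\sum_{i\ne j}|E^iE^j|^2=\sum_{i\neq j}\tau(E^iE^j)=\ip A{A-I}\le h\xi .
\end{equation}
For the clause of a question, let $H=\sum_iiE^i$. Round each eigenvalue of $H$ to a nearest element of $[h]$, and let $\hat E^1,\ldots,\hat E^h$ be the resulting spectral projections. They sum to $I$, and~\eqref{eq:overlap} gives $|(I-\hat E^i)E^i|\le2|(H-iI)E^i|=O(\sqrt\xi)$. Since $\hat E^i=\hat E^i(I-\hat E^j)$ for $j\neq i$, the identity
\[
\hat E^i-E^i=\hat E^i(I-A)+\sum_{j\ne i}\hat E^iE^j-(I-\hat E^i)E^i
\]
shows that $|\hat E^i-E^i|=O(\sqrt\xi)$. Now apply~\eqref{eq:overlap} to the clauses of the rejected pairs and average. By Jensen's inequality, an assignment with defect $\delta$ yields a strategy of the same dimension with rejection probability $O(\delta^{1/4})$. Both claims follow from Theorem~\ref{thm:games}.
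\end{proof}

\section{Encoding formulas by involutions}\label{sec:encode}
An autoencoder offers only one matrix, $\Sigma$, in which to store a formula, and its condition number is bounded. We first store the formula in a bounded number of bounded matrices, and then merge them. All estimates are uniform in $\varphi$ and in the coefficient algebra~$\cA$.

\subsection{Characterizing assignments by thirteen commutators}
Number the occurrences of variables in $\varphi$ by $x\in[N]$, and let $v(x)$ be the variable that occurs at~$x$. For $d\ge1$, an \emph{assignment matrix} is an involution of the form
\[
\bigoplus_{x\in[N]}I_d\otimes J_{v(x)}\in\cA_{Nd},\qquad J_v\in\cA\text{ involutions.}
\]
We use two published facts.
\begin{enumerate}
\item[(T)] The group $\Gamma$ generated by the elementary $3\times3$ matrices over $\FF_2[z]$ has property~(T) \cite[Theorem~1.1]{EJ}. Thus, for a fixed finite generating set, the distance of a vector $\xi$ from the invariant vectors of any orthogonal representation is $O(\max_s\|s\xi-\xi\|)$, where $s$ runs over the generators.
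\item[(E)] On every finite set, one can construct in polynomial time a simple graph of bounded degree such that $\sum_x(f_x-\bar f)^2=O\bigl(\sum_{\text{edges }xy}(f_x-f_y)^2\bigr)$ for all real functions $f$ with mean $\bar f$. These are expanders with loops and parallel edges deleted; see \cite[Section~2]{Din}.
\end{enumerate}

\begin{lemma}\label{lem:rigid}
Fix $\theta>0$. From $\varphi$ one can compute in polynomial time an integer $d$ and symmetric $0/1$ matrices $A_1,\ldots,A_{13}$ of size $Nd$ and operator norm $O(1)$ with the following properties. Assignment matrices commute with all $A_i$, and every involution $J\in\cA_{Nd}$ has $|\cdot|$-distance $O(\max_i|[A_i,J]|+\theta)$ from an assignment matrix. The implied constants are absolute.
\end{lemma}
\begin{proof}
Let $q\ge1$ be minimal with $2^q\ge\max(2qN,1/\theta)$. There are at least $2^q/(2q)$ irreducible polynomials of degree $q$ in $\FF_2[z]$. Choose distinct ones $f_1,\ldots,f_N$. Let $Y_x$ be the projective plane over the field $\FF_2[z]/(f_x)$. It has $d=4^q+2^q+1$ points, which we number arbitrarily.

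The twelve elementary matrices $e_{ij}(1),e_{ij}(z)$ with $i\ne j$ have order two. They generate $\Gamma$, because $e_{il}(ff')$ is the group commutator of $e_{ij}(f)$ and $e_{jl}(f')$ for distinct $i,j,l$. Let $A_1,\ldots,A_{12}$ be their permutation matrices on $\bigsqcup_xY_x$; these are symmetric. Put a graph as in (E) on the occurrences of each variable. Let $A_{13}$ be the adjacency matrix of the union of these graphs, tensored with~$I_d$. Assignment matrices commute with all thirteen matrices.

Let $J$ be an involution and $\xi=\max_i|[A_i,J]|+\theta$. Average the conjugates of $J$ over the finite group generated by $A_1,\ldots,A_{12}$. The result $\tilde J$ is symmetric, $\|\tilde J\|\le1$, and $|J-\tilde J|=O(\xi)$ by~(T).

For $x\ne y$, the Chinese remainder theorem shows that $\Gamma$ surjects onto the product of the groups $\mathrm{SL}_3$ over the two fields. Hence $\Gamma$ is transitive on $Y_x\times Y_y$. It is also $2$-transitive on each $Y_x$. The $\cA$-valued entries of $\tilde J$ are constant on the orbits of pairs, so
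\[
\tilde J=H+H',\qquad H=\bigoplus_xI_d\otimes H_x,
\]
where the $H_x\in\cA$ are symmetric and the entries of $H'$ are constant on each $Y_x\times Y_y$, including $x=y$. Let $\Omega$ project onto the vectors that are constant on every $Y_x$. Then $H'=H'\Omega$, so $H\Omega^\perp=\tilde J\Omega^\perp$ and therefore $\|H_x\|\le1$. It follows that $|H'|\le2|\Omega|=2/\sqrt d\le2\theta$, and $|J-H|=O(\xi)$. Consequently,
\[
\frac2N\sum_{\text{edges }xy}|H_x-H_y|^2=|[A_{13},H]|^2=O(\xi^2).
\]
Replace each $H_x$ by its mean over the occurrences of $v(x)$. By (E), the resulting matrix $H^*$ satisfies $|J-H^*|=O(\xi)$. Now $\sgn H^*$ is an assignment matrix, and~\eqref{eq:round} concludes the proof.
\end{proof}

\subsection{Reduction to a bilinear problem}
We consider four types of minimization problems. Their data $A_i,V,D,B,L$ are rational symmetric matrices. Their unknowns are involutions with entries in~$\cA$.
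\begin{enumerate}
\item[(P1)] Minimize $\tau(JA_0JA_0)-\sum_{i=1}^{13}\tau(JA_iJA_i)+\ip LJ$.
\item[(P2)] Minimize $\tau(JVJV)+\ip LJ$ over block diagonal $J=J_1\oplus\cdots\oplus J_{28}$. Here all blocks have equal size, and the diagonal blocks of $V$ are zero.
\item[(P3)] Minimize $|[D,J]|^2+\ip LJ$.
\item[(P4)] Minimize $\tau(J_1BJ_2B)+\ip L{J_1}$ over pairs $(J_1,J_2)$.
\end{enumerate}
We denote the minimum by $\val(\cA)$.

\begin{definition}\label{def:encode}
A type of problem \emph{encodes formulas} if for every $\eta>0$ there are constants $a,K>0$ and a polynomial-time algorithm with the following property. It maps each $\varphi$ to data of operator norm at most $K$ and a rational number $b$ such that
\[
|\val(\cA)-b-a\,\delta(\varphi,\cA)|\le\eta a\qquad\text{for all coefficient algebras }\cA .
\]
\end{definition}

\begin{lemma}\label{lem:penalty}
Let $\cX_0\subset\cX$ be nonempty compact metric spaces, and let $f$ be $K$-Lipschitz on~$\cX$. Let $\pi\ge0$ be a continuous function that vanishes on $\cX_0$ and satisfies $\dist(\cdot,\cX_0)\le K(\pi+\theta)$. Then, for $\kappa>0$,
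\[
0\le\min_{\cX_0}f-\min_{\cX}(f+\kappa^2\pi^2)\le K^2\theta+\frac{K^4}{4\kappa^2}.
\]
\end{lemma}
\begin{proof}
The first inequality is clear. For the second, use $f\ge\min_{\cX_0}f-K^2(\pi+\theta)$ and complete the square in~$\pi$.
\end{proof}

\begin{proposition}\label{prop:encode}
Each of the types \textup{(P1)--(P4)} encodes formulas.
\end{proposition}
\begin{proof}
After the first step, we always start from data for the previous type with accuracy $\eta/2$. We construct new data depending on an integer $\kappa$. Up to a fixed positive factor and an explicit rational shift, the new minimum differs from the old one by $O(1/\kappa)$. The implied constants depend only on the norm bound for the old data. A large constant $\kappa$ therefore gives accuracy $\eta$, and the new data are again bounded independently of~$\varphi$.

\smallskip
\emph{Step 1: from formulas to (P1).} Take $d$ and the $A_i$ from Lemma~\ref{lem:rigid}. Let $T$ have the block $I_d$ in position $(x,y)$ if the occurrences $x,y$ lie in the same clause, including $x=y$, and the block $0$ otherwise. Then $\|T\|\le h$. For an involution $J$ and $E=(I+J)/2$, put
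\[
f(J)=\tau(ETET)-2\tau(E)+\frac mN=\frac14\tau(JTJT)+\Bigl\langle\frac{T^2}2-I,J\Bigr\rangle+\frac{|T|^2}{4}-1+\frac mN .
\]
On assignment matrices, $f$ is the function whose minimum defines $\delta(\varphi,\cA)$. Apply Lemma~\ref{lem:penalty} to the set $\cX_0$ of assignment matrices and
\[
\pi^2=\frac12\sum_{i=1}^{13}|[A_i,J]|^2=\sum_{i=1}^{13}\bigl(|A_i|^2-\tau(JA_iJA_i)\bigr).
\]
Its constant $K$ depends only on $h$. Up to a shift, $f+\kappa^2\pi^2$ is of type (P1), with matrices $T/2,\kappa A_1,\ldots,\kappa A_{13}$. Taking $\theta$ small and $\kappa$ large proves the claim with $a=1$.

\smallskip
\emph{Step 2: from (P1) to (P2).} Define the blocks $V_{ij}=V_{ji}$ by
\[
V_{i,i+1}=\kappa I\quad(1\le i\le27),\qquad V_{1,3}=A_0,\qquad V_{1,2i+2}=A_i\quad(1\le i\le13),
\]
and let all others be zero. Use $2L\oplus0\oplus\cdots\oplus0$ as the linear term. Then $14$ times the objective of (P2) equals $f+\kappa^2\pi^2-27\kappa^2$, where
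\[
f=\tau(J_1A_0J_3A_0)+\sum_{i=1}^{13}\tau(J_1A_iJ_{2i+2}A_i)+\ip L{J_1},\qquad
\pi^2=\frac12\sum_{i=1}^{27}|J_i+J_{i+1}|^2 .
\]
Let $\cX_0$ be given by $J_i=(-1)^{i-1}J_1$ for all $i$. The distance to $\cX_0$ is $O(\pi)$, and on $\cX_0$ the function $f$ is the objective of (P1). Lemma~\ref{lem:penalty} applies with $\theta=0$.

\smallskip
\emph{Step 3: from (P2) to (P3).} Let $D=\diag(1,\ldots,28)\otimes I$, so that $[D,Z]_{ij}=(i-j)Z_{ij}$. Let $W$ be the skew-symmetric matrix with blocks $W_{ij}=\sgn(i-j)V_{ij}$. For arbitrary involutions $J$, put
\[
\Phi(J)=|\kappa[D,J]-W|^2+\tfrac12\ip LJ,\qquad f(J)=\tfrac14|W+JWJ|^2+\tfrac12\ip LJ .
\]
Since $\ip{[D,J]}W=\ip J{[D,W]}$ and $[D,W]$ is symmetric, $\Phi-|W|^2$ is of type (P3). If $J$ is block diagonal, then $|W+JWJ|=|V+JVJ|$, so $2f(J)-|V|^2$ is the objective of (P2). Let $f_0$ be the minimum of $f$ on block diagonal involutions. We show that $\min\Phi=f_0+O(1/\kappa)$.

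The map $Z\mapsto(Z+JZJ)/2$ is an orthogonal projection that annihilates $[D,J]$. Hence $\Phi\ge f$. A minimizer $J$ of $\Phi$ has $\Phi(J)\le\Phi(I)=O(1)$, so $|[D,J]|=O(1/\kappa)$. Thus $J$ is within $O(1/\kappa)$ of its block diagonal part, and by~\eqref{eq:round} also of a block diagonal involution. As $f$ is Lipschitz, $\min\Phi\ge f_0-O(1/\kappa)$.

Conversely, let $J$ be a block diagonal involution. Define $Z$ by $Z_{ii}=0$ and $[D,Z]=(W-JWJ)/2$. Then $Z$ is symmetric, $JZ=-ZJ$, and $\|Z\|=O(1)$. Therefore
\[
J'=\sgn(J+Z/\kappa)=(J+Z/\kappa)(I+Z^2/\kappa^2)^{-1/2}=J+Z/\kappa+O(\kappa^{-2})
\]
in operator norm. This gives $\Phi(J')=f(J)+O(1/\kappa)$.

\smallskip
\emph{Step 4: from (P3) to (P4).} Let $D,L$ be data for (P3), and let $B=D+\kappa I$ with $\kappa\ge2\|D\|$. With $H_\pm=(J_1\pm J_2)/2$, we have $J_1B+BJ_2=[H_-,D]+(H_+B+BH_+)$. The first summand is skew-symmetric and the second is symmetric. Taking squared norms and adding $\ip L{J_1}$ gives
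\[
2|B|^2+2\tau(J_1BJ_2B)+\ip L{J_1}=f+\kappa^2\pi^2,
\]
where $f=|[D,H_-]|^2+\ip L{J_1}$ and $\pi=|H_+B+BH_+|/\kappa\ge|H_+|$. On $\cX_0=\{J_2=-J_1\}$, the function $\pi$ vanishes and $f$ is the objective of (P3). The distance to $\cX_0$ is at most $2|H_+|$, so Lemma~\ref{lem:penalty} applies once more.
\end{proof}

\section{Soft equivariance under permutation groups}\label{sec:soft}
For $\Sigma=I$, every equivariant projection of rank $r$ minimizes the loss. We perturb $\Sigma$ so that problem (P4) decides among these projections. In this section, implied constants depend only on the generators of $G$. In particular, they do not depend on~$\lambda$.

\subsection{Equivariant involutions}
Let $B,L_0\in\RR^{s\times s}$ be data for (P4). Replacing them by $B/K$ and $L_0/K^2$ for a large constant $K$ only rescales the objective, so we assume $\|B\|\le1$ and $\|L_0\|\le\frac12$.

The $p\times p$ matrix $\Lambda=\sum_j(2I-P_{\sigma_j}-P_{\sigma_j}^\top)$ is positive semidefinite. It is nonzero because $G$ is nontrivial. Let $u_0$ be the normalized all-ones vector, and let $u_1$ be a unit eigenvector of $\Lambda$ with eigenvalue $\mu>0$. Put $n=2ps$. On $\RR^n=\RR^p\otimes(\RR^s\oplus\RR^s)$, define
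\[
S=(u_0u_1^\top+u_1u_0^\top)\otimes(B\oplus0),\qquad L=2u_0u_0^\top\otimes(L_0\oplus0).
\]
These matrices are symmetric and have operator norm at most $1$. Since $G$ fixes $u_0$, we have $\sR S=\mu S$. In particular, $S$ is orthogonal to all equivariant matrices.

\begin{lemma}\label{lem:equiv}
The minimum of $\Psi(J)=\tau(JSJS)+\ip LJ$ over the equivariant involutions in $\cA_n$ is $\val(\cA)/p$. It is attained at an involution of trace zero.
\end{lemma}
\begin{proof}
An equivariant $J$ commutes with $\Lambda\otimes I$. So it has no block between the subspaces $u_i\otimes(\RR^s\oplus0)\otimes\RR^k$ for $i=0$ and $i=1$. Its compressions $J_1,J_2\in\cA_s$ to these two subspaces are symmetric and have operator norm at most~$1$. They satisfy
\[
p\,\Psi(J)=\tau(J_1BJ_2B)+\ip{L_0}{J_1}.
\]
Replace $J_1$ by $-\sgn(BJ_2B+L_0)$, and then $J_2$ by $-\sgn(BJ_1B)$. Neither step increases the right-hand side, so $p\Psi(J)\ge\val(\cA)$.

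Conversely, let $(J_1,J_2)$ be optimal for (P4). Then $J'=u_0u_0^\top\otimes J_1+(I-u_0u_0^\top)\otimes J_2$ is an equivariant involution. Use $J'$ on the first copy of $\RR^s$ and $-J'$ on the second.
\end{proof}

\subsection{Loss minimization near white data}
For even $n$ and a coefficient algebra $\cA\subset\RR^{k\times k}$, put
\[
\opt(\Sigma,\cA)=\frac1{nk}\min\bigl\{\cL_{\lambda,\Sigma\otimes I_k}(M)\ \big|\ M\in\cA_n,\ \rank M\le nk/2\bigr\}.
\]
For $0<t\le\frac18$, we introduce the parameters
\[
w=\lambda\mu,\qquad\varepsilon=\frac{tw}{1+w},\qquad\alpha=\frac t{2+w},\qquad\beta=\frac\alpha{1+w},\qquad\rho=\varepsilon\alpha .
\]
Direct substitution shows that $\varepsilon\le t$, $\beta\le\alpha\le t$, $\rho\ge t^2\nu(w)/6$, and
\begin{equation}\label{eq:param}
\alpha-\beta=w\beta,\qquad w(\alpha+\beta)=\varepsilon,\qquad w(\alpha^2+\beta^2)+w^2\beta^2=\rho .
\end{equation}
The next estimate is the source of the order $\nu(\lambda)$ in our lower bounds.

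\begin{proposition}\label{prop:expand}
Let $\Sigma=I+\varepsilon S-\frac\rho2L$. Uniformly in $\lambda$ and $\cA$,
\[
\opt(\Sigma,\cA)=\frac12+\frac\rho4\Bigl(\frac{\val(\cA)}p-|S|^2-\tau(L)+O(t)\Bigr).
\]
\end{proposition}
\begin{proof}
Note that $\|\Sigma-I\|\le2t\le\frac14$. With $Q=(I-M)^\top(I-M)$, the normalized loss is
\[
F(M)=|I-M|^2+\lambda\ip M{\sR M}+\varepsilon\ip SQ-\tfrac\rho2\ip LQ .
\]
For an equivariant involution $J$, put $\Pi_0=(I+J)/2$ and $C=\Pi_0^\perp S\,\Pi_0$. The operator $\sR$ commutes with left and right multiplication by equivariant matrices. Hence $\sR C=\mu C$ and $\sR C^\top=\mu C^\top$. Moreover, $\ip C{C^\top}=0$ and $\ip SC=|C|^2=\frac14(|S|^2-\tau(JSJS))$. Set
\[
\chi(J)=-|C|^2-\tfrac12\ip L{\Pi_0^\perp}=\tfrac14\bigl(\Psi(J)-|S|^2-\tau(L)\bigr).
\]
By Lemma~\ref{lem:equiv}, we have to show that $\min F=\frac12+\rho\min\chi+O(t\rho)$.

\smallskip
\emph{Upper bound.} Let $J$ be a minimizer of $\chi$ with trace zero. Define the orthogonal matrix $U=\exp(\beta(C-C^\top))$ and
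\[
M=U(\Pi_0+w\beta C)U^\top\in\cA_n .
\]
Since $C=C\Pi_0$, the rank of $M$ is at most $nk/2$. We have the exact identity $|I-M|^2=\frac12+w^2\beta^2|C|^2$. From $[C-C^\top,\Pi_0]=C+C^\top$ we obtain, in operator norm,
\[
M=\Pi_0+\alpha C+\beta C^\top+O(\alpha^2),\qquad Q=\Pi_0^\perp-\alpha(C+C^\top)+O(\alpha^2).
\]
It follows that
\[
\lambda\ip M{\sR M}=w(\alpha^2+\beta^2)|C|^2+O(w\alpha^3),\qquad\varepsilon\ip SQ=-2\rho|C|^2+O(\varepsilon\alpha^2),
\]
and $\ip LQ=\ip L{\Pi_0^\perp}+O(t)$. Here $w\alpha^3\le\varepsilon\alpha^2\le t\rho$. Summing and using~\eqref{eq:param} gives $F(M)=\frac12+\rho\chi(J)+O(t\rho)$.

\smallskip
\emph{Locating a minimizer.} Now let $M$ minimize $F$. Let $\Pi\in\cA_n$ be the projection onto its row space, and put $Z=M-\Pi$. Then $Z=Z\Pi$ and $\tau(\Pi^\perp)\ge\frac12$. As $I-M=\Pi^\perp-Z$ is an orthogonal decomposition,
\begin{equation}\label{eq:Flower}
F(M)\ge\tfrac12+\zeta^2+\varepsilon\ip SQ-\tfrac\rho2\ip LQ,\qquad\text{where }\ \zeta=\bigl(|Z|^2+\lambda\ip M{\sR M}\bigr)^{1/2}.
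\end{equation}
The upper bound gives $F(M)\le\frac12+O(\rho)$. Thus $|I-M|=O(1)$ and $\ip LQ=O(1)$. Since $S$ is orthogonal to $(I-\overline M)^\top(I-\overline M)$,
\[
|\ip SQ|\le2\,|I-M|\,|M-\overline M|=O(\zeta/\sqrt w).
\]
By~\eqref{eq:param}, $\varepsilon^2/w\le2\rho$. So~\eqref{eq:Flower} yields $\zeta^2=O(\rho+\zeta\sqrt\rho)$, that is, $\zeta^2=O(\rho)$.

Let $J=\sgn(2\overline\Pi-I)$, with $\Pi_0$ and $C$ as above, and put $\Delta=\Pi-\Pi_0$. By~\eqref{eq:round},
\[
|\Delta|\le2|\Pi-\overline\Pi|\le2|\Pi-\overline M|\le2|Z|+2|M-\overline M|.
\]
Therefore $|Z|^2+|\Delta|^2=O(\rho(1+1/w))=O(t\alpha)$, and so
\begin{equation}\label{eq:small}
|Z|+|\Delta|=O(t),\qquad\varepsilon\,(|Z|+|\Delta|)^2=O(t\rho).
\end{equation}

\smallskip
\emph{Lower bound.} We estimate the terms in~\eqref{eq:Flower}. Since $M=\Pi_0+\Delta+Z$, we have $\ip LQ=\ip L{\Pi_0^\perp}+O(t)$. Expanding $Q$ and using $\ip S{\Pi_0^\perp}=0$ gives
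\[
\ip SQ=-\ip S\Delta-2\ip{\Pi^\perp S\,\Pi}Z+\ip S{Z^\top Z}.
\]
The equation $\Pi^2=\Pi$ implies $\Pi_0\Delta\Pi_0=-\Pi_0\Delta^2\Pi_0$ and $\Pi_0^\perp\Delta\Pi_0^\perp=\Pi_0^\perp\Delta^2\Pi_0^\perp$. Hence $\ip S\Delta=2\ip C\Delta+O(|\Delta|^2)$. Also, $|\Pi^\perp S\,\Pi-C|\le2|\Delta|$ and $\ip C{\Pi_0}=0$. With~\eqref{eq:small}, we get
\begin{equation}\label{eq:Sterm}
\varepsilon\ip SQ=-2\varepsilon\ip CM+O(t\rho).
\end{equation}
Put $Y=\alpha C+\beta C^\top$. Expanding $\lambda\ip{M-Y}{\sR(M-Y)}+|Z-w\beta C|^2\ge0$ and using~\eqref{eq:param} gives
\[
\zeta^2\ge2w\ip YM+2w\beta\ip CZ-\rho|C|^2 .
\]
As $\Pi$ is symmetric, $\ip CZ=\ip{C-C^\top}M+\ip{C^\top}Z$. From $Z=Z\Pi$ and $C^\top\Pi_0=0$ we get $\ip{C^\top}Z=\ip{C^\top\Delta}Z$. Since $w\beta\le\varepsilon$, this last term contributes $O(t\rho)$ by~\eqref{eq:small}. The terms $\ip{C^\top}M$ cancel, and $w(\alpha+\beta)=\varepsilon$ leaves
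\begin{equation}\label{eq:zeta}
\zeta^2\ge2\varepsilon\ip CM-\rho|C|^2-O(t\rho).
\end{equation}
Inserting~\eqref{eq:Sterm} and~\eqref{eq:zeta} into~\eqref{eq:Flower} shows that $F(M)\ge\frac12+\rho\chi(J)-O(t\rho)$.
\end{proof}

\begin{theorem}\label{thm:transfer}
For every $\eta>0$ there is $c_\eta>0$, depending only on $\eta$ and the generators of $G$, such that the following holds for every $\lambda>0$. There are a number $a_\lambda\ge c_\eta\nu(\lambda)$ and a polynomial-time algorithm that maps each formula $\varphi$ to an admissible instance $(\Sigma,n/2)$ and a rational number $b$ with
\[
\opt(\Sigma,\cA)\le1\qquad\text{and}\qquad|\opt(\Sigma,\cA)-b-a_\lambda\delta(\varphi,\cA)|\le\eta\,a_\lambda
\]
for all coefficient algebras $\cA$.
\end{theorem}
\begin{proof}
Take data for (P4) with accuracy $\eta/2$, rescaled as above. Let $a$ and $b_0$ be the factor and the shift from Definition~\ref{def:encode}. Choose $t$ so that the error $O(t)$ in Proposition~\ref{prop:expand} is at most $\eta a/(4p)$. Neither $a$ nor $t$ depends on $\lambda$. Put
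\[
a_\lambda=\frac{\rho a}{4p}\ \ge\ \frac{at^2\nu(\mu)}{24p}\,\nu(\lambda).
\]
Since $|S|^2=|B|^2/p$ and $\tau(L)=\tau(L_0)/p$, the claimed estimate holds with error $\frac34\eta a_\lambda$ for
\[
b=\frac12+\frac\rho{4p}\bigl(b_0-|B|^2-\tau(L_0)\bigr).
\]
An equivariant projection of rank $nk/2$ shows that $\opt(\Sigma,\cA)\le1$ whenever $\|\Sigma\|\le2$.

It remains to make $\Sigma$ and $b$ rational. The quantities $u_0,u_1,\varepsilon,\rho$ do not depend on $\varphi$, and we replace them by fixed rational approximations. Changing $\Sigma$ by $\theta$ in operator norm changes the loss of every $M$ by a factor in $[1-2\theta,1+2\theta]$. The bracket in the formula for $b$ is rational. It is bounded independently of $\varphi$, because $\val$ and $\delta$ are. Sufficiently accurate approximations therefore add an error of at most $\eta a_\lambda/4$ and give an admissible instance.
\end{proof}

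\subsection{The threshold for computability}
To \emph{approximate} $\ell$ \emph{within a factor} $f$ means to output a rational number $y$ with $\ell\le y\le f\ell$.

\begin{theorem}\label{thm:main}
Let $G$ be a nontrivial permutation group with fixed generators. There is $c>0$ such that, for every rational $\lambda>0$:
\begin{enumerate}
\item[(a)] no algorithm approximates $\ell_\lambda$ within the factor $1+c\,\nu(\lambda)$ on all admissible instances;
\item[(b)] approximating $\ell^{(1)}_\lambda$ within this factor is NP-hard.
\end{enumerate}
Both statements hold already for $r=n/2$.
\end{theorem}
\begin{proof}
Take $\delta_0$ from Corollary~\ref{cor:formulas}. Apply Theorem~\ref{thm:transfer} with $\eta=\delta_0/4$, and put $c=\eta c_\eta$. For $\cA=\RR^{k\times k}$ we have $\opt(\Sigma,\cA)=\ell_\lambda^{(k)}/n$. Taking the infimum over $k$ gives
\[
\bigl|\ell_\lambda/n-b-a_\lambda\inf_k\delta_k(\varphi)\bigr|\le\eta a_\lambda .
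\]
Let $y$ approximate $\ell_\lambda$ within the stated factor. Since $\ell_\lambda\le n$, we have $0\le(y-\ell_\lambda)/n\le\eta a_\lambda$. Thus $y/n-b\le2\eta a_\lambda$ if $\inf_k\delta_k(\varphi)=0$, and $y/n-b\ge3\eta a_\lambda$ if $\inf_k\delta_k(\varphi)\ge\delta_0$. Comparison with a fixed rational number between these bounds distinguishes the two cases, which is impossible. This proves (a). The same argument with $k=1$ proves~(b).
\end{proof}

\begin{corollary}
There is no computable function $k=k(\Sigma,r)$ such that $\ell_\lambda^{(k)}\le(1+\frac c2\nu(\lambda))\,\ell_\lambda$ on all admissible instances.
\end{corollary}
\begin{proof}
For given $k$, the positive number $\ell_\lambda^{(k)}$ is the minimum of a polynomial on a real algebraic set. It can be computed to any relative accuracy by quantifier elimination. Such a function would thus contradict Theorem~\ref{thm:main}(a).
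\end{proof}

\begin{remark}
One may prefer to measure equivariance on the data, with the penalty $\sum_j\|(P_jM-MP_j)X\|_F^2$. The threshold has the same order. This penalty lies between $R/2$ and $2R$, so Proposition~\ref{prop:upper} persists with other constants. In Proposition~\ref{prop:expand}, it equals $(1+O(t))R$. The estimate $\zeta^2=O(\rho)$ holds for the minimizers of either loss, so the two normalized minima differ by $O(t\rho)$.
\end{remark}

\begin{remark}
The invariance penalty $\lambda\sum_j\|MP_j-M\|_F^2$ behaves differently. It amounts to adding the columns of the matrices $\sqrt\lambda\,(P_j-I)$ as inputs with target zero. The Eckart--Young theorem then solves the problem for every $\lambda$, as in~\cite{DM}, and the optimal loss per copy does not depend on~$k$.
\end{remark}

\subsection{Hard-wiring a symmetry and network design}
Let $\varsigma$ be the cyclic shift of the $k$ copies, acting on $\RR^n\otimes\RR^k$. Its permutation matrix commutes with $\Sigma\otimes I_k$ and with every $P_j$. So the loss is invariant under conjugation by~$\varsigma$. The $\varsigma$-equivariant autoencoders of \cite[Section~4.3]{KSS} parameterize the irreducible components of $\cE^\varsigma_{kr,kn\times kn}$. For $\lambda=0$, one of these components contains a global minimizer, namely the direct sum of $k$ copies of a principal component projection. For $0<\lambda<\infty$, all of them can fail. The following result does not use Theorem~\ref{thm:games}.

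\begin{theorem}\label{thm:design}
There is $c'>0$, depending only on the generators of $G$, such that for every $\lambda>0$ some admissible instance $(\Sigma,r)$ satisfies
\[
\min_{M\in\cE^\varsigma_{kr,kn\times kn}}\cL_{\lambda,\Sigma\otimes I_k}(M)\ \ge\ \bigl(1+c'\nu(\lambda)\bigr)\min_{M\in\cM_{kr,kn\times kn}}\cL_{\lambda,\Sigma\otimes I_k}(M)
\]
for all $k$ divisible by $3$. Moreover, $\ell_\lambda^{(1)}\ge(1+c'\nu(\lambda))\,\ell_\lambda^{(3)}$ for this instance.
\end{theorem}
\begin{proof}
By the Kochen--Specker theorem~\cite{KS}, there is a finite set of lines in $\RR^3$ that cannot be labeled by $0$ and $1$ so that each orthogonal triple in the set has exactly one label~$1$. Let $\varphi$ have these lines as variables and the orthogonal triples as clauses. Then $\delta_1(\varphi)>0$, whereas the projections onto the lines show that $\delta_3(\varphi)=0$.

Apply Theorem~\ref{thm:transfer} with $\eta=\delta_1(\varphi)/4$. The $\varsigma$-equivariant matrices form the algebra $\cA_n$, where $\cA$ consists of the circulant $k\times k$ matrices. This $\cA$ is commutative, so $\delta(\varphi,\cA)=\delta_1(\varphi)$. For every $k\ge1$, we get
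\[
\opt(\Sigma,\cA)-\opt(\Sigma,\RR^{3\times3})\ \ge\ 2\eta a_\lambda\ \ge\ 2\eta c_\eta\,\nu(\lambda)\opt(\Sigma,\RR^{3\times3}).
\]
Put $c'=2\eta c_\eta$. The case $k=1$ is the second claim. The first follows because $\ell_\lambda^{(k)}\le\ell_\lambda^{(3)}$ when $3\mid k$.
\end{proof}

\section{Conclusion and outlook}\label{sec:outlook}
For dense and for exactly equivariant linear autoencoders, the optimal loss per copy is a sum of eigenvalues. For every positive finite weight of an equivariance penalty, it is uncomputable. On well-conditioned data, the best relative error that an algorithm can guarantee has order $\min(\lambda,1/\lambda)$, and the Eckart--Young solutions attain this order. The obstruction is that independent copies of the data can be compressed better together than separately, by means of noncommuting projections.

Our upper and lower bounds match only up to a constant factor. The constant $c$ given by the proof is very small, and we have not tried to optimize it. It would be interesting to find the exact leading constants as $\lambda\to0$ and $\lambda\to\infty$, even for a single reflection. Our covariance matrices are also specially constructed. We do not know whether mixing copies helps for random covariance matrices or for natural images, nor whether gradient descent finds such networks when they exist.

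\end{document}
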